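# Every Stable Log-Linear Scaling Method with Fixed Coefficients and Step Size Can Fail for Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bregman Douglas–Rachford splitting method (BDRS) applies Sinkhorn-type updates with a fixed step size to unregularized optimal transport, and it is known to cycle on some instances. We show that a whole class of methods shares this failure. A method in the class repeats a finite list of row normalizations, column normalizations, and affine combinations of logarithmic scalings. It may use any finite memory and any number of normalizations per iteration. We assume that its coefficients are independent of the iteration and the data, and that its inverse temperature grows at least linearly, as it does for a fixed step size. We also assume stability: the method is locally linearly convergent for matrix scaling and satisfies a root condition. For every such method, we construct a transport problem and an initialization for which the iterates stay away from the feasible set. The method either stalls on a 2×2 problem or has an exact cycle on a positive matrix scaling problem. The cycles are traveling waves, sustained by a second-order defect in the conservation of momentum that no choice of coefficients can remove.

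## 1 BDRS and Log-Linear Scaling Methods

Ma, Xiao and Zhao [9] introduced BDRS and applied it to the transport problem

$$\min\ \langle C,X\rangle,\quad\text{s.t. } X\in\Omega:=\{X\in\mathbb R^{m\times n}_+\mid X\mathbf 1=r,\ X^\top\mathbf 1=c\},\tag{1.1}$$

where $r$ and $c$ are positive probability vectors. The product $\odot$, quotients, exponentials and logarithms act componentwise. Given $\eta>0$, $H=e^{-C/\eta}$, $X^0=M>0$ and $v^{-1}>0$, the method computes

$$u^k=\frac{r}{(X^k\odot H)v^{k-1}},\quad v^k=\frac{c}{(X^k\odot H)^\top u^k},\quad X^{k+1}=\operatorname{diag}(u^k)(X^k\odot H)\operatorname{diag}(v^k).\tag{1.2}$$

Its appeal is that it aims at the unregularized problem while using only the multiplicative operations of Sinkhorn's algorithm and a fixed step size $1/\eta$.

For an inverse temperature $\beta$, let $K_\beta=M\odot e^{-\beta C}$ and

$$\mathsf R_\beta(y)=\log\frac{K_\beta e^{y}}{r},\qquad \mathsf C_\beta(\xi)=-\log\frac{K_\beta^\top e^{-\xi}}{c}.\tag{1.3}$$

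If $g^k$ is the logarithm of the cumulative column scaling in (1.2), then [1, 8]

$$g^{k+1}=\mathsf C_\beta\big(\mathsf R_\beta(2g^k-g^{k-1})\big),\qquad \beta=(k+1)/\eta.\tag{1.4}$$

We study the methods that can be assembled from these ingredients.

**Definition 1.1.** A *log-linear scaling method* stores finitely many row registers in $\mathbb R^m$ and column registers in $\mathbb R^n$. Each iteration executes the same finite list of instructions, of three kinds.

- A *row call* overwrites a row register with $\mathsf R_\beta(y)$, where $y$ is a column register.
- A *column call* overwrites a column register with $\mathsf C_\beta(\xi)$, where $\xi$ is a row register.
- A *combination* overwrites a register with a linear combination of registers of the same kind, with real coefficients that sum to one.

The list and its coefficients do not depend on the data. Iteration $k\ge0$ outputs $X^{k+1}=\operatorname{diag}(u)K_\beta\operatorname{diag}(e^g)$, where $g$ is a designated column register and $u>0$ may be chosen arbitrarily. Each call and the output may use its own $\beta$, provided that, for some $\gamma>0$ independent of the data,

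$$\beta\ge\gamma(k+1)\quad\text{throughout iteration }k.\tag{1.5}$$

The class contains BDRS and the overrelaxed BDRS of Chin and Schiffer [1]. It contains the warm-started inexact proximal point method (IPOT) [13] with $J$ inner iterations, which applies $\mathsf C_\beta\circ\mathsf R_\beta$ in (1.4) $J$ times. It also allows momentum in both scalings, extragradient steps, and any finite number of auxiliary sequences.

More generally, consider a splitting method that stores finitely many matrices. Suppose it updates them by entropic projections onto the two marginal constraints, by componentwise products with fixed exponents summing to one, and by multiplication with powers of $H$. If it starts from diagonal scalings of $M$, every stored matrix has the form $\operatorname{diag}(e^{-f})K_\beta\operatorname{diag}(e^g)$. Its updates are then instructions of the three kinds above.

## 2 Stability and the Main Theorem

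For $C=0$, a scaling method tries to find the diagonal scaling of $M$ that lies in $\Omega$. This scaling exists, and its factors are unique up to a scalar [11]. Ma [7] proved that BDRS finds it when all cross-ratios of $M$ are below $7+4\sqrt3$, and then constructed a 36×6 matrix on which BDRS cycles [8]. Lemley [5] raised the bound to 43, proved convergence for two rows or two columns, and found attracting cycles of sizes 4×3 and 3×4.

Those counterexamples concern the single recurrence (1.4). They leave open whether more inner iterations, a relaxation, or a better extrapolation would give a method that always converges. Removing the extrapolation does not help. Chizat [2] showed that annealed Sinkhorn with a concave schedule solves (1.1) exactly when $\beta_k\to\infty$ and $\beta_k-\beta_{k-1}\to0$, which excludes (1.5).

In this paper, we answer the question negatively for all stable methods. To define stability, make every register a scalar and let every call return $\sigma$ times its input. One iteration is then a linear map $U_\sigma$. We write $U=U_1$, so that $U\mathbf 1=\mathbf 1$.

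**Definition 2.1.** A scaling method is *stable* if

- **(S1)** the spectral radius of $U_\sigma$ is less than one for every $\sigma\in[0,1)$;
- **(S2)** the fixed vectors of $U$ are the multiples of $\mathbf 1$, and for every $z$ the differences between the coordinates of $U^kz$ remain bounded.

At the solution of a matrix scaling problem, the derivatives of the maps (1.3) are adjoint in the inner products weighted by $r$ and $c$. Modulo constants, their singular values lie in $[0,1)$. Thus (S1) says that the linearized method converges, modulo constants, on every matrix scaling problem. Condition (S2) is a root condition for the trivial problem $m=n=1$.

The named methods above are stable. For IPOT, and for BDRS when $J=1$, the nonzero eigenvalues of $U_\sigma$ solve $t^2-2\sigma^{2J}t+\sigma^{2J}=0$. For overrelaxed BDRS with parameter $\omega\in(0,2)$, they are $1-\omega$ or solve $t^2-(1-\omega+\sigma^2(1+\omega))t+\sigma^2=0$.

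**Theorem 2.2.** *For every stable log-linear scaling method, there are a problem (1.1), a positive matrix $M$, and initial registers such that*

$$\liminf_{k\to\infty}\operatorname{dist}(X^k,\Omega)>0.\tag{2.1}$$

*The example can be taken in one of the following two forms.*

*(a) The problem has size 2×2 and costs in $\{0,1\}$, the matrix $M$ is all ones, and the registers start at zero.*

*(b) The cost is zero, and the registers are periodic up to additive constants.*

The theorem is in the spirit of Ryu's impossibility result for Euclidean resolvent splittings [10]. Our use of cyclic symmetry comes from [8], and symmetric cycles were used earlier for the heavy-ball method [3]. In [8], one prescribed transition is interpolated by solving a linear system. For a general method, the results of different calls cannot be prescribed independently, so we build the cycle from a slow wave instead.

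## 3 The Scalar Model

Fix a stable method. Let $P$ and $Q$ be its sets of row calls and column calls. In the *scalar model*, the registers are scalars, and call $i\in P\cup Q$ of iteration $k$ returns its input plus a forcing term $e_i^k$. The vector of all registers then satisfies

$$z^{k+1}=Uz^k+Ee^k\tag{3.1}$$

for a fixed matrix $E$. We denote the inputs of the calls by $y_p^k$ for $p\in P$ and $\xi_q^k$ for $q\in Q$.

By (S2), the eigenvalue 1 of $U$ has a single Jordan block, of size one or two. The restriction $U_\perp$ to the complementary invariant subspace is power bounded and does not have the eigenvalue 1.

If the block has size two, choose $\zeta$ with $U\zeta=\zeta+\mathbf 1$ and write $z=x\mathbf 1+v\zeta+z_\perp$. Then (3.1) becomes

$$x^{k+1}=x^k+v^k+\langle w',e^k\rangle,\qquad v^{k+1}=v^k+\langle w,e^k\rangle,\qquad z_\perp^{k+1}=U_\perp z_\perp^k+E_\perp e^k.\tag{3.2}$$

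There are numbers $\theta_i$ such that the input of call $i$ is

$$x^k+\theta_iv^k+O(\|z_\perp^k\|+\|e^k\|).\tag{3.3}$$

Put $W=\sum_{q\in Q}w_q$. We call the method *inertial* if the block has size two and $W\ne0$. In that case a constant imbalance between column mass and row mass produces a constant acceleration. BDRS, IPOT and overrelaxed BDRS are inertial, with $W=1$, $J$ and $\omega$.

**Lemma 3.1.** *A stable inertial method has $W>0$.*

*Proof.* Let $\sigma^2=1-\varepsilon$. Rescaling the row registers shows that $U_\sigma$ is similar to the scalar model with $e_p=0$ and $e_q=-\varepsilon\xi_q$. In the coordinates (3.2),

$$I-U=\begin{pmatrix}0&-1\\0&0\end{pmatrix}\oplus(I-U_\perp).$$

The perturbation adds $\varepsilon W+O(\varepsilon^2)$ to the $(2,1)$ entry, which is the only entry with a nonzero cofactor. Hence

$$\det(I-U_\sigma)=\varepsilon W\det(I-U_\perp)+O(\varepsilon^2).$$

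Both determinants are positive, because neither $U_\sigma$ nor $U_\perp$ has an eigenvalue in $[1,\infty)$. Thus $W\ge0$, and $W\neq0$ by assumption. $\square$

We also need the response of a single row to the values $\phi_p^k$ returned by its calls. Its registers obey a linear recursion driven by $\phi$. The matrix of this recursion is a diagonal block of $U_0$, so its spectral radius is less than one. Therefore a two-sided sequence $\phi$ of at most linear growth has a unique response of at most linear growth. Along that response, the row supplies the column calls with

$$(A\phi)_q^k=\sum_{i\ge0}\sum_{p\in P}A^i_{qp}\,\phi_p^{k-i},\tag{3.4}$$

where $A^i_{qp}$ decays exponentially in $i$.

For an inertial method and a Lipschitz function $f$ on $\mathbb R$, define

$$(\mathcal A_qf)(t)=\sum_{i\ge0}\sum_{p\in P}A^i_{qp}\,f(t-i+\theta_p).$$

Applying (3.4) to the unforced solutions $z^k=\mathbf 1$ and $z^k=k\mathbf 1+\zeta$ gives

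$$(\mathcal A_qf)(t)=f(t+\theta_q)\quad\text{for every affine }f.\tag{3.5}$$

No sign condition on the individual numbers $w_q$ or $A^i_{qp}$ will be used.

## 4 The Construction of Cycles for Inertial Methods

Throughout this section, the method is stable and inertial, and $C=0$.

The following picture guides the proof. A column together with one heavy row behaves like a particle with position $x$ and velocity $v$. The other rows are light, and we call them *carriers*. A carrier follows whichever of several particles is ahead, and slows that particle down. To first order, $L$ groups of carriers sustain a traveling wave. At second order, their handovers create a net momentum, whose work is of order $L^2$ and can be given either sign. All other contributions to the energy balance are of order $L$. The balance can therefore be tuned to zero.

### 4.1 Imposing the cyclic symmetry

Index the columns by $j\in\mathbb Z_n$ and the rows by $(\alpha,i)$, where $i\in\mathbb Z_n$ and $\alpha$ ranges over finitely many types. Type 0 is the heavy type. Given positive weights $\nu_\alpha$ summing to one and functions $\kappa_\alpha:\mathbb Z_n\to\mathbb R$, set

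$$r_{(\alpha,i)}=\frac{\nu_\alpha}{n},\qquad c_j=\frac1n,\qquad M_{(\alpha,i),j}=\frac{\nu_\alpha}{n}\,e^{\kappa_\alpha(j-i)}.\tag{4.1}$$

Let $(z,e)$ be an $n$-periodic solution of the scalar model, and let $a\in\mathbb R$. Define

$$\phi^k_{\alpha,p}=\log\sum_{s\in\mathbb Z_n}e^{\kappa_\alpha(s)+y_p^{k+s}},\qquad \xi_0=\xi,\qquad \xi_\alpha=A\phi_\alpha\quad(\alpha\neq0).$$

Define the *shares* $\pi$ and the *loads* $\Lambda$ by

$$\pi^k_{\alpha s,p}=e^{\kappa_\alpha(s)+y_p^{k+s}-\phi^k_{\alpha,p}},\qquad \Lambda^k_{\alpha s,q}=e^{\kappa_\alpha(s)+\xi_q^{k+s}-\xi^k_{\alpha,q}}.$$

Let $e_P$ be the forcing of the row calls. Since $\xi=A(y+e_P)$, we have the exact identity

$$\log\Lambda^k_{\alpha s,q}=(A\log\pi_{\alpha s})^k_q+(Ae_P)_q^{k+s},\qquad\alpha\ne0.\tag{4.2}$$

The forcing that the matrix actually produces is

$$\hat e^k_p=\phi^k_{0,p}-y^k_p,\qquad \hat e^k_q=a-\log\sum_{\alpha,s}\nu_\alpha\Lambda^{k-s}_{\alpha s,q}.\tag{4.3}$$

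**Lemma 4.1.** *Suppose that $\hat e=e$ and that no coordinate of $z^k$ is constant in $k$. Then the method has a run on the data (4.1) that is periodic up to additive constants and satisfies (2.1).*

*Proof.* First replace $c$ by $e^ac$. At iteration $k$, give column $j$ the column registers of $z^{k+j}$, and give row $(0,i)$ the row registers of $z^{k+i}$. For $\alpha\ne0$, give row $(\alpha,i)$ the periodic response to $\phi_\alpha$ at time $k+i$.

By (1.3), row call $p$ returns $\phi^{k+i}_{\alpha,p}$ in row $(\alpha,i)$. Column call $q$ returns $\xi_q^{k+j}+\hat e_q^{k+j}$ in column $j$. As $\hat e=e$, induction along the instruction list shows that this assignment is a run of the method.

Both maps in (1.3) commute with the addition of constants. Restoring the true $c$ therefore changes each register only by a multiple of $\mathbf 1$.

Modulo constants, the output register takes finitely many values, all nonconstant. If (2.1) failed, the row normalization of $M\operatorname{diag}(e^g)$ would belong to $\Omega$ for one such value $g$. By symmetry, the row normalization of $M$ itself belongs to $\Omega$. Uniqueness of the scaling factors would make $g$ constant, a contradiction. $\square$

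### 4.2 The momentum defect

We model a handover by $d+1$ particles that cross at one instant, with equally spaced velocities spanning an interval of length $V$. For an integer $d\ge1$, a real $V>0$ and $0\le j\le d$, let

$$\pi_j^{d,V}(t)=\binom dj\frac{e^{-jVt/d}}{(1+e^{-Vt/d})^d},\qquad G^{d,V}_{qj}=\exp\big(\mathcal A_q\log\pi_j^{d,V}\big).$$

By (3.5) and the decay of $A^i$, the function $G^{d,V}_{qj}(t)$ tends exponentially fast to $1_{\{j=0\}}$ as $t\to+\infty$ and to $1_{\{j=d\}}$ as $t\to-\infty$. Define

$$I(d,V)=\sum_{q\in Q}w_q\int_{\mathbb R}\Big(\sum_{j=0}^dG^{d,V}_{qj}(t)-1\Big)dt.\tag{4.4}$$

The next lemma is the reason that no choice of coefficients avoids the cycle.

**Lemma 4.2.** *There exist $d$ and $V$ such that*

$$D:=V-I(d,V)-I(1,V)\ne0.$$

*Proof.* Suppose not. Taking $d=1$ gives $I(1,V)=V/2$, and hence $I(d,d)=d/2$ for every $d\ge1$.

Let $f(t)=\log(1+e^{-t})$ and $\Gamma_q(t)=\exp\big(f(t+\theta_q)-\mathcal A_qf(t)\big)$. The function $\Gamma_q-1$ is bounded and integrable. By (3.5) and the binomial theorem, $\sum_jG^{d,d}_{qj}=\Gamma_q^d$. Taking differences in $d$ gives

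$$\sum_qw_q\int\Gamma_q^d\,(\Gamma_q-1)\,dt=\frac12,\qquad d=0,1,2,\dots$$

Thus every polynomial $F$ satisfies

$$\sum_qw_q\int F(\Gamma_q)(\Gamma_q-1)\,dt=\frac{F(1)}2.$$

Choose $b>\max_q\sup|\Gamma_q-1|$ and $F(s)=(1-(s-1)^2/b^2)^i$. As $i\to\infty$, the left side tends to zero by dominated convergence. The right side equals $1/2$, a contradiction. $\square$

Fix such $d$ and $V$. Fix an integer $B$ so large that, for both $I(d,V)$ and $I(1,V)$, every Riemann sum of (4.4) over a translate of $B^{-1}\mathbb Z$ has error at most $|D|/20$. This is possible because the integrands are continuous and decay exponentially.

### 4.3 Prescribing the wave

We will choose an integer $L\ge3$, then a radius $R$, and finally an integer $N$. Put

$$h=\frac{V}{2WN},\qquad n=8LN+1.$$

We let $N\to\infty$ through multiples of $2d$ along which $\omega^N\to1$ for every unimodular eigenvalue $\omega$ of $U_\perp$. Such a sequence exists by compactness of the torus. Then $\omega^n\to\omega\ne1$, so $(I-U_\perp^n)^{-1}$ stays bounded.

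The unknowns are $\lambda\in\mathbb R$, $\delta\in\mathbb R^L$, and an $n$-periodic array $\rho=(\rho_i^k)_{i\in P\cup Q}$. They range over the compact convex set

$$\mathcal S=\Big\{\tfrac14\le\lambda\le\tfrac34,\quad \textstyle\sum_\ell\delta_\ell=0,\quad\|\delta\|_\infty\le R,\quad\|\rho\|_1\le N^{-1/4}\Big\}.$$

Sums over $k$ and $\ell^1$ norms are taken over one period.

All estimates below are uniform on $\mathcal S$ and hold once $N$ is large in terms of $L$ and $R$. Constants in $O(\cdot)$, and positive constants written $c_0$, may depend on $L$ and $R$. Constants in $O_*(\cdot)$ depend only on the method and on $d,V,B$.

**The velocity profile.** For $1\le\ell\le L$, define the crossing times

$$t_\ell=\frac{(\ell-1)N}{2},\qquad t'_\ell=\lambda n+\frac{(L-\ell)N}{2}+\delta_\ell.$$

On the period $[-N,n-N)$, put

$$\bar\chi_\ell=1_{[t_\ell,\,t_\ell+N)}-1_{[t'_\ell,\,t'_\ell+N)},\qquad\bar\chi=\sum_\ell\bar\chi_\ell.$$

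Let $u$ be the continuous $n$-periodic function with mean zero and derivative $u'=-Wh\bar\chi$. It decreases by $LV/2$, stays constant, increases by the same amount, and stays constant again. Since $\sum_\ell(t'_\ell-t_\ell)=\lambda nL$,

$$\max u=\lambda LV/2.\tag{4.5}$$

Set $(d_\ell,V_\ell)=(d,V)$ for $1<\ell<L$, and $(d_\ell,V_\ell)=(1,3V/4)$ for $\ell\in\{1,L\}$. With $s_{\ell j}=jN/d_\ell$, we have

$$u(t_\ell+s_{\ell j})=u(t_\ell)-\frac{jV_\ell}{d_\ell},\qquad u(t'_\ell+N)-u(t'_\ell)=V_\ell+O(h).\tag{4.6}$$

**The forcing.** Let $\tau$ range over $\{0,1/B,\dots,(B-1)/B\}$. For integers $k\in[-N,n-N)$, define

$$\begin{aligned}\chi_{\ell q}(k)=\frac1B\sum_\tau\Big[&\sum_{j=0}^{d_\ell}G_{qj}^{d_\ell,V_\ell}(k-s_{\ell j}-t_\ell-\tau)-1\\&+G^{1,V_\ell}_{q0}(k-N-t'_\ell+\tau)+G^{1,V_\ell}_{q1}(k-t'_\ell+\tau)-1\Big],\end{aligned}\tag{4.7}$$

and put $\chi_q=\sum_\ell\chi_{\ell q}$. The difference $\chi_{\ell q}-\bar\chi_\ell$ decays exponentially away from the points $t_\ell+s_{\ell j}$, $t'_\ell$ and $t'_\ell+N$. Consequently

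$$\|\chi_{\ell q}-\bar\chi_\ell\|_1=O_*(1),\qquad\|\chi_q\|_\infty=O_*(1).\tag{4.8}$$

Define the periodic forcing by

$$e_p^k=h\rho_p^k,\qquad e_q^k=a-\log\big(1+h(\chi_q(k)+\rho_q^k)\big),\tag{4.9}$$

where $a$ is determined by $\sum_k\langle w,e^k\rangle=0$. Then (3.2) has a unique periodic solution with $x^0=0$. Indeed, the choice of $a$ makes $v$ periodic, and periodicity of $x$ fixes the additive constant in $v$.

Extend $x^k$ to a function $x(t)$ such that $x(t)-\int_0^tu$ is affine between consecutive integers.

**The matrix.** The heavy type has $\nu_0=1-Lh$ and $\kappa_0(0)=0$. The carrier types are the pairs $\alpha=(\ell,\tau)$, with $\nu_\alpha=h/B$ and

$$\kappa_\alpha(s_{\ell j})=\log\binom{d_\ell}{j}-x(t_\ell+\tau+s_{\ell j}),\qquad0\le j\le d_\ell.\tag{4.10}$$

All unspecified values of $\kappa_0$ and $\kappa_\alpha$ equal $-N^2$.

The choice (4.10) places the first handover of each carrier at the prescribed time. The timing of the return handover is measured by the *mismatch*

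$$\Delta_\ell=\big[x(t'_\ell+N)-x(t'_\ell)\big]-\big[x(t_\ell+N)-x(t_\ell)\big].$$

### 4.4 Computing the mismatch

Let $\mathcal L$ be the Laplacian of the path on $\{1,\dots,L\}$, so that $(\mathcal L\delta)_\ell=\sum_{|i-\ell|=1}(\delta_\ell-\delta_i)$.

**Lemma 4.3.** *On $\mathcal S$, the following estimates hold:*

$$x'(t)=u(t)+O(h),\qquad y_p^k=x(k+\theta_p)+O(h),\qquad z^k=x^k\mathbf 1+O(1),\tag{4.11}$$

$$\Delta_\ell=\frac V4(\mathcal L\delta)_\ell+O_*(L),\tag{4.12}$$

$$\Big|\sum_\ell\Delta_\ell+\frac{DV}{2W}\Big(\lambda-\frac12\Big)L^2\Big|\le\frac{|D|V}{16W}L^2+O_*(L).\tag{4.13}$$

*Proof.* **Step 1: the second-order force.** Put $\tilde v^k=v^k-u(k)$, and define $\mu$ by

$$\tilde v^{k+1}-\tilde v^k=Wa+h\mu^k.\tag{4.14}$$

Expand the logarithm in (4.9) to second order and use (4.8). This gives $\|\mu-\sum_\ell\mu_\ell\|_1=o(1)$, where

$$\mu_\ell^k=\frac{Wh}{2}\bar\chi(k)\bar\chi_\ell(k)-\sum_qw_q\Big(\chi_{\ell q}(k)-\int_k^{k+1}\bar\chi_\ell\Big).$$

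In particular, $\|\mu_\ell\|_1=O_*(1)$.

Let $1<\ell<L$. On the support of $\bar\chi_\ell$ we have $\bar\chi\bar\chi_\ell=2$, apart from $O(1)$ integers. The first term of $\mu_\ell^k$ therefore sums to $2WhN+o(1)=V+o(1)$.

To sum (4.7) over $k$, remove the integer shifts $s_{\ell j}$ and $N$. This produces $+N$ in the first line and $-N$ in the second, which cancel. After weighting by $w_q$, what remains are Riemann sums of mesh $1/B$ for $I(d,V)$ and $I(1,V)$, up to $o(1)$. Since $\int\bar\chi_\ell=0$, the choice of $B$ gives

$$\Big|\sum_k\mu_\ell^k-D\Big|\le\frac{|D|}{8},\qquad1<\ell<L.\tag{4.15}$$

**Step 2: the trajectory.** Summing (4.14) gives $a=O_*(h/N)$, so $e^k=O_*(h)$. By (3.2),

$$x'(t)-u(t)=\tilde v^k+O_*(h),\qquad k<t<k+1.\tag{4.16}$$

The left side has mean zero, and the total variation of $\tilde v$ is $O_*(Lh)$ by (4.14). Hence $\tilde v=O_*(Lh)$.

The sequence $z_\perp^k-(I-U_\perp)^{-1}E_\perp e^k$ satisfies a recursion with matrix $U_\perp$, driven by the increments of $e$. Those increments have $\ell^1$ norm $O(h)$. Since the powers of $U_\perp$ and $(I-U_\perp^n)^{-1}$ are bounded, $z_\perp^k=O(h)$. Now (3.3) and $u'=O(h)$ give (4.11).

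**Step 3: the individual mismatches.** We have $\Delta_\ell=-\int\bar\chi_\ell\,x'$. By (4.16), replacing $x'$ by $u$ changes this by $O_*(L)$.

Let $\Phi(b)$ be the area of $\{(s,t)\in[0,N]^2:s\le t+b\}$, so that $\Phi'(b)=(N-|b|)_+$. Integrating the definition of $u$ gives

$$-\int\bar\chi_\ell\,u=Wh\sum_i\big[\Phi(t_\ell-t_i)-\Phi(t'_i-t'_\ell)\big].$$

Here $t'_i-t'_\ell=t_\ell-t_i+\delta_i-\delta_\ell$. Since $\Phi'$ is 1-Lipschitz,

$$-\int\bar\chi_\ell\,u=\frac V4(\mathcal L\delta)_\ell+O(h).\tag{4.17}$$

This proves (4.12).

**Step 4: the energy balance.** The terms (4.17) sum to $O(h)$. Also $\int|\bar\chi|=2LN$. Using (4.16), summation by parts and (4.14), we obtain

$$\begin{aligned}\sum_\ell\Delta_\ell&=\frac1{Wh}\sum_k\big(u(k+1)-u(k)\big)\tilde v^k+O_*(L)\\&=-\frac1W\sum_ku(k+1)\,\mu^k+O_*(L).\end{aligned}$$

The term containing $a$ was absorbed because $a/h=O_*(1/N)$ and $\sum_ku(k)=O_*(L)$. The latter bound holds since $u$ has mean zero and total variation $LV$.

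Up to $o(1)$ in $\ell^1$, the sequence $\mu_\ell$ is supported within distance $N$ of the support of $\bar\chi_\ell$. There, (4.5) gives $u=(\lambda L-\ell)V/2+O_*(1)$. Therefore

$$\sum_\ell\Delta_\ell=-\frac{V}{2W}\sum_\ell(\lambda L-\ell)\sum_k\mu_\ell^k+O_*(L).$$

The indices $\ell=1,L$ contribute $O_*(L)$. For the others, apply (4.15). Since $|\lambda L-\ell|\le L$ and $\sum_\ell(\lambda L-\ell)=(\lambda-\frac12)L^2-\frac L2$, we obtain (4.13). $\square$

### 4.5 Realizing the forcing

Let $\hat\chi_q$ be $\chi_q$ with every $t'_\ell$ replaced by $\hat t_\ell=t'_\ell-\Delta_\ell/V_\ell$. By (4.12), $\hat t_\ell=t'_\ell+O(1)$. Define $\hat\rho$ from the actual forcing (4.3) through

$$\hat e_p^k=h\hat\rho_p^k,\qquad\hat e_q^k=a-\log\big(1+h(\hat\chi_q(k)+\hat\rho_q^k)\big).\tag{4.18}$$

**Lemma 4.4.** *On $\mathcal S$, we have $\|\hat\rho\|_1=O(N^{-2/5})$.*

*Proof.* All registers and all the values (4.10) are $O(N)$. The entries with $\kappa=-N^2$ therefore contribute $O(e^{-N})$ to $\|\hat\rho\|_1$, and we discard them. After this, $\hat e_p=0$, and the heavy type contributes $1-Lh$ to the sum in (4.3).

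Fix a carrier type $\alpha=(\ell,\tau)$. Write $s_j=s_{\ell j}$ and

$$F_j(t)=x(t+s_j)-x(t_\ell+\tau+s_j).$$

By (4.11), the shares $\pi^k_{\alpha s_j,p}$ are proportional to $\binom{d_\ell}{j}\exp\big(F_j(k+\theta_p)+O(h)\big)$.

**Step 1: identifying the leader.** On bounded intervals, $u(Nt)=\bar u(t)+O(1/N)$ for an $8L$-periodic function $\bar u$ that is independent of $\delta$ and $\rho$. In each period, $\bar u$ has one decreasing stretch and one increasing stretch. These are mirror images, separated by constant stretches of length greater than one.

Put $b=(\ell-1)/2$ and $b'=8L\lambda+(L-\ell)/2$. For $|t|\le2n$, (4.11) gives

$$F_j(t)=N\bar F(t/N,\,j/d_\ell)+O(1),\qquad\bar F(t,s)=\int_{b+s}^{t+s}\bar u.$$

The function

$$\bar F(t,1)-\bar F(t,0)=\int_t^{t+1}\bar u-\int_b^{b+1}\bar u$$

also has one decreasing and one increasing stretch per period. It vanishes at $b$ and, by symmetry, at $b'$, with slopes $-V_\ell$ and $V_\ell$. It thus has no other zeros in a period.

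Intermediate indices $j$ occur only for $1<\ell<L$. In that case

$$\partial_s^2\bar F(t,s)=\bar u'(t+s)+V\ge0\qquad\text{for almost every }s\in(0,1),$$

and this derivative equals $2V$ when $t=b'$. So $\bar F(t,\cdot)$ lies on or below its chord, and strictly below it at interior points when $t=b'$.

Call $j=0$ the *leader* on $(t_\ell,t'_\ell)$, and $j=d_\ell$ the leader on the rest of the period. We have shown that the leader's $F_j(t)$ exceeds all the others by at least

$$c_0\operatorname{dist}\big(t,\{t_\ell,t'_\ell\}+n\mathbb Z\big)-O(1).\tag{4.19}$$

When $|t-t'_\ell|\le3N^{1/5}$, the intermediate indices trail by at least $c_0N$.

**Step 2: away from the crossings.** The term $Ae_P$ in (4.2) has $\ell^1$ norm $O(h)$. The log-shares are nonpositive and satisfy

$$|\log\pi^k_{\alpha s_j,p}-\log\pi^{k'}_{\alpha s_j,p'}|=O(1+|k-k'|).$$

Hence $(A\log\pi_{\alpha s_j})^k_q=\log\pi^k_{\alpha s_j,p}+O(1)$. In particular the loads are bounded, and omitting $Ae_P$ changes them by $O(h)$ in $\ell^1$. We omit it from now on.

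Suppose that $k$ is at distance greater than $N^{1/5}$ from both crossings. By (4.19), a nonleader has load $O(e^{-c_0N^{1/5}})$. The leader's log-share has been $O(e^{-c_0N^{1/5}})$ for the last $N^{1/5}/2$ iterations. By the decay of $A^i$, its load is $1+O(e^{-c_0N^{1/5}})$.

**Step 3: near the crossings.** For $|t-t_\ell|\le3N^{1/5}$, equations (4.6) and (4.11) give

$$F_j(t)-F_0(t)=-\frac{jV_\ell}{d_\ell}(t-t_\ell-\tau)+O(N^{-3/5}).$$

For $|t-t'_\ell|\le3N^{1/5}$, they give

$$F_{d_\ell}(t)-F_0(t)=V_\ell(t-\hat t_\ell+\tau)+O(N^{-3/5}).$$

Insert these into (4.2), truncating (3.4) at $i=N^{1/5}$. Within distance $N^{1/5}$ of $t_\ell$, the load at offset $s_j$ is

$$G^{d_\ell,V_\ell}_{qj}(k-t_\ell-\tau)+O(N^{-3/5}).$$

Within distance $N^{1/5}$ of $t'_\ell$, the loads at offsets $N$ and $0$ are

$$G_{q0}^{1,V_\ell}(k-\hat t_\ell+\tau)\quad\text{and}\quad G_{q1}^{1,V_\ell}(k-\hat t_\ell+\tau),$$

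and the other loads vanish, all with the same error.

The errors in Steps 2 and 3 total $O(N^{-2/5})$ in $\ell^1$. Comparing with (4.7), we conclude that

$$\Big\|\frac1B\sum_{\ell,\tau,j}\Lambda^{k-s_{\ell j}}_{(\ell,\tau)s_{\ell j},\,q}-L-\hat\chi_q(k)\Big\|_1=O(N^{-2/5}).$$

Together with (4.3) and (4.18), this proves the lemma. $\square$

### 4.6 The complete construction

**Theorem 4.5.** *Every stable inertial method satisfies Theorem 2.2(b).*

*Proof.* Let $\mathcal L^+$ be the pseudoinverse of $\mathcal L$, and put $T=\operatorname{sgn}(D)\sum_\ell\Delta_\ell$. We make the remaining choices in order.

1. By (4.13), choose $L$ so large that $T>0$ when $\lambda=\frac14$ and $T<0$ when $\lambda=\frac34$.
2. By (4.12), the vector $\delta-\frac4V\mathcal L^+\Delta$ has a bound independent of $R$. Choose $R$ strictly larger than this bound.
3. Choose $N$ so large that $Lh<1$, all the preceding estimates hold, and $\|\hat\rho\|_1<N^{-1/4}$.

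Let $\Pi$ be the projection of $\mathbb R$ onto $[\frac14,\frac34]$. Then

$$(\lambda,\delta,\rho)\longmapsto\Big(\Pi(\lambda+T),\ \ \delta-\frac4V\mathcal L^+\Delta,\ \ \hat\rho\Big)\tag{4.20}$$

is a continuous map of $\mathcal S$ into itself. By Brouwer's theorem, it has a fixed point.

At the fixed point, the first choice forces $\frac14<\lambda<\frac34$, and hence $T=0$. Also $\mathcal L^+\Delta=0$, so all the $\Delta_\ell$ are equal. Thus $\Delta=0$ and $\hat\chi=\chi$. Since $\hat\rho=\rho$, comparison of (4.9) with (4.18) gives $\hat e=e$.

By (4.11), every coordinate of $z^k$ has oscillation at least $c_0N$ for large $N$. Lemma 4.1 completes the proof. $\square$

## 5 Counterexamples for Optimal Transport

It remains to treat methods that are not inertial. Their scalings move too slowly to keep up with the falling temperature. Lipinski and Buze [6] use a similar two-point problem for one annealed Sinkhorn algorithm.

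**Theorem 5.1.** *Every stable method that is not inertial satisfies Theorem 2.2(a).*

*Proof.* Take

$$M=\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad C=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad r=\frac12\begin{pmatrix}1\\1\end{pmatrix},\quad c=\frac1{1+e^\varepsilon}\begin{pmatrix}1\\e^\varepsilon\end{pmatrix},$$

with $\varepsilon>0$, and start all registers at zero. Replace each register by its second coordinate minus its first. These differences follow the scalar model. A call with input $s$ has the forcing

$$\log(1+e^{-s-\beta})-\log(1+e^{s-\beta}),\tag{5.1}$$

plus $\varepsilon$ if it is a column call. The absolute value of (5.1) is at most $2|s|e^{|s|-\beta}$.

Because the method is not inertial, its response to constant forcing of the column calls is $O(k+1)$. Also $\|U^k\|=O(k+1)$. Let $\Sigma$ be $\varepsilon$ plus the sum of the absolute values of all earlier terms (5.1). Throughout iteration $k$, every difference is then bounded by $C_1(k+1)\Sigma$, where $C_1$ depends only on the method.

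While $C_1\Sigma\le\gamma/2$, condition (1.5) shows that a call in iteration $k$ multiplies $\Sigma$ by at most

$$1+2C_1(k+1)e^{-\gamma(k+1)/2}.$$

The product of these factors over all calls is a finite number $C_2$. Choose $\varepsilon\le\gamma/(2C_1C_2)$. By induction, $C_1\Sigma\le\gamma/2$ for all time.

It follows that $X^k_{12}/X^k_{11}\to0$ and $X^k_{21}/X^k_{22}\to0$. Every subsequential limit of $X^k$ is therefore diagonal. Since $r\ne c$, the compact set $\Omega$ contains no diagonal matrix, and (2.1) follows. $\square$

Theorems 4.5 and 5.1 together prove Theorem 2.2. For inertial methods, the conclusion can be strengthened.

**Corollary 5.2.** *Fix a stable inertial method.*

*(i) Every method with the same instruction list and sufficiently close coefficients satisfies Theorem 2.2(b).*

*(ii) For every $\varepsilon>0$, there are a problem with costs in $\{0,1\}$, not of the form $C_{ij}=f_i+g_j$, and an initialization such that every row-normalized output has column-marginal error greater than $2-\varepsilon$ in $\ell^1$.*

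*Proof.* (i) Keep $N$, $\mathcal S$, the functions (4.7), and the linear functional $z\mapsto x$ of the original method. The periodic state $z$ and the number $a$ solve the square linear system formed by (3.1), (4.9) and $x^0=0$. This system is nonsingular, and it stays so when the coefficients are perturbed. The row recursion also keeps spectral radius less than one.

Hence $z$, $\Delta$ and $\hat\rho$ depend continuously on the coefficients, uniformly on $\mathcal S$. The three strict inequalities in the proof of Theorem 4.5 persist, and the same fixed-point argument applies.

(ii) In the cycle of Theorem 4.5, the column marginal of each row-normalized output is a cyclic shift of one vector $\tilde c\ne c$. Replace $M,r,c$ by their $s$-fold tensor powers. Replace each register $g$ by the array $g_{j_1}+\dots+g_{j_s}$. Every instruction respects this replacement, so we obtain another run. Its error is

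$$\|\tilde c^{\otimes s}-c^{\otimes s}\|_1\ge2-2\Big(\sum_j\sqrt{\tilde c_jc_j}\Big)^s,$$

which exceeds $2-\varepsilon$ for large $s$.

Finally, apply the block lifting of [8]. Use a 2×2 array of copies of the matrix, with cost 0 on the diagonal blocks and cost 1 on the others. Duplicate and halve the marginals, and duplicate the registers. Each call returns the duplicate of its former value, up to an additive constant. The marginal error is unchanged. $\square$

## 6 Conclusions

No stable log-linear scaling method with fixed coefficients and a fixed step size solves optimal transport unconditionally. To keep up with a linearly growing inverse temperature, such a method must turn a mass imbalance into an acceleration. Every stable method that does so can cycle. Within this class, neither inner iterations, relaxation nor additional memory can repair BDRS.

The theorem also shows where a convergence guarantee has to be sought. It does not cover additive multiplier updates, as in the Bregman ADMM [12], or safeguards, time-varying coefficients and sublinear schedules. It says nothing against guarantees that prescribe the initialization or choose parameters from the data. For recent convergence results on a related Bregman ADMM, see [4].

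Our cycles are large, start from specially chosen registers, and are not shown to be attracting. It remains open whether the root condition (S2) can be dropped, and whether every stable inertial method also fails from the all-one initialization.

## AI Usage Disclosure

The results and the text were produced by an AI model. The proofs use no numerical computation.
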